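# Incentivized Combinatorial Exploration Is Intractable on Paths and Easy on Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation system that learns from self-interested users must make its recommendations Bayesian incentive-compatible (BIC). We show that this requirement can make a tractable bandit problem intractable. Consider online shortest paths in an acyclic graph with $d$ edges and independent uniform priors. There is a class of instances on which regret $\tilde O(d\sqrt T+\mathrm{poly}(d))$ is attained by an efficient algorithm, and also by a BIC algorithm. Yet no algorithm that is both efficient and BIC has Bayesian regret $\mathrm{poly}(d)\,T^{1-c}$ on this class, unless NP = RP. For the task of sampling each atom of a combinatorial semi-bandit once, it is NP-hard to tell whether $\mathrm{poly}(d)$ rounds suffice or $\exp(d^{1-\epsilon})$ are needed. In the oracle model the separation is unconditional. On matroids the obstruction disappears: an efficient BIC algorithm samples every atom in $O(d)$ rounds, which is optimal. Among classes of action sets closed under three standard operations, only classes of matroids avoid exponential sample complexity.

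## 1 Introduction

In *incentivized exploration* (Kremer et al., 2014), a bandit algorithm can only recommend actions. Each recommendation goes to a new agent, who follows it if it is best for her given the common prior and the recommendation itself. An algorithm whose recommendations all pass this test is *Bayesian incentive-compatible* (BIC).

Hu, Ngo, Slivkins and Wu (2022) brought this model to *combinatorial semi-bandits*, where an arm is a set of atoms, such as a slate of articles or a driving route. They showed that Thompson Sampling is BIC once each of the $d$ atoms has enough samples. Their algorithms for collecting these samples take between $\exp(O(d))$ and $\exp(O(d^3))$ rounds, and they left computation aside. Sellke (2023) reduced the number of rounds to a polynomial in $d$ and in the inverse value of a zero-sum game. His algorithm needs a near-optimal strategy for this game, which has exponential size.

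Without incentives, exponentially many arms cause no computational difficulty. One linear optimization per round gives regret $\tilde O(d\sqrt T)$ (Chen et al., 2013; Kveton et al., 2015). We ask whether this survives the BIC constraint. If the best arm is easy to compute, and some BIC algorithm learns quickly, must an efficient BIC algorithm learn quickly?

**Our contributions.** The answer is no, already for driving routes with identical uniform priors. Efficiency, incentive-compatibility and low Bayesian regret are compatible in pairs, but no algorithm has all three unless NP = RP (Theorem 3.1). To our knowledge, this is the first computational separation between exploration with and without incentives.

Hardness persists for the objective of Hu et al., which is to sample every atom, and under their assumptions on the priors. The optimal number of rounds is NP-hard to approximate within $\exp(d^{1-\epsilon})$. Under the randomized exponential-time hypothesis, efficient algorithms need $\exp(d^{\Omega(1)})$ rounds on instances where polynomially many suffice (Theorem 3.3). If the arms are accessed through an optimization oracle, the lower bound is $\exp(\Omega(d))$, with no complexity assumption (Theorem 3.4).

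We then identify the structure that removes the difficulty. On every matroid, including the family of all $m$-subsets studied by Hu et al., an efficient BIC algorithm samples all atoms in $O(d)$ rounds. This is optimal. For spanning trees of a bounded-degree graph, with priors from a fixed finite collection, a constant number of rounds suffices. Conversely, every family that is not a matroid generates instances with exponential sample complexity (Section 4).

**Discussion.** The hardness results concern worst-case graphs, and they need neither correlation between atoms nor strong prior beliefs. Hardness of *Bayesian* regret is proved for cost minimization. For reward maximization we prove hardness of initial exploration and of worst-case regret. We do not optimize the dependence on the per-atom priors.

**Related work.** Our algorithms build on hidden exploration (Mansour et al., 2020), on showing agents fabricated data (Simchowitz and Slivkins, 2021), and above all on growing a tiny exploration probability geometrically (Sellke and Slivkins, 2021; Sellke, 2023). Sellke and Slivkins obtain a linear bound for "easy" priors on independent arms, which form a matroid of rank one. For semi-bandits, the bound of Sellke (2023) is at least of order $d^5$. Kalvit et al. (2024) and Schiffer and Sellke (2025) treat correlated priors and linear bandits.

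Mansour et al. (2022) find all explorable actions in polynomial time when actions and states are listed explicitly. Our proof shows that this task is NP-hard for paths.

For one round of Bayesian persuasion, Fujii and Sakaue (2022) prove hardness of approximation for both matroids and paths. Their instances have correlated elements and a sender with a separate objective. Our reduction starts from paths with forbidden pairs (Gabow et al., 1976). Its cost version is related to the NP-hardness of deciding whether an edge can lie on an optimal path under interval weights (Chanas and Zieliński, 2002). In mechanism design, a separation of the same kind as ours is due to Papadimitriou et al. (2008).

## 2 Problem Formulation and Preliminaries

**Combinatorial semi-bandits.** There are $d$ atoms and a family $\mathcal A$ of subsets of $[d]$, called arms. No arm contains another, and every atom lies in some arm. Atom $\ell$ has an unknown mean $\theta_\ell$. In round $t\le T$ the algorithm recommends an arm $A^{(t)}$ and observes an independent Bernoulli$(\theta_\ell)$ sample for each $\ell\in A^{(t)}$.

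For $x\in[0,1]^d$, the value of an arm is $\mu_x(A)=\sum_{\ell\in A}x_\ell$ in an instance with *rewards*, and $\mu_x(A)=-\sum_{\ell\in A}x_\ell$ in an instance with *costs*. Rewards are the default. Costs also fit the model of Hu et al.: use one minus the cost as the reward, and pad all arms to equal size with atoms whose reward is surely 1.

**Bayesian priors.** The means are independent, with $\theta_\ell\sim\mathrm{Beta}(\alpha_\ell,\beta_\ell)$. The parameters are rational numbers in $[1,M]$ for a fixed integer $M$. We write $\theta^0_\ell=\mathbb E[\theta_\ell]$.

**Incentive-compatibility.** An algorithm is BIC if in every round
$$\mathbb E[\mu_\theta(A)-\mu_\theta(B)\mid A^{(t)}=A]\ge0\qquad\text{for all arms }A,B\text{ with }\Pr[A^{(t)}=A]>0.\tag{1}$$
To *exploit a signal* $\sigma$ is to recommend an arm, determined by $\sigma$, that maximizes $\mu_x$ for $x=\mathbb E[\theta\mid\sigma]$. Such a round satisfies (1) by the tower property.

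**Objectives.** The *sample complexity* $T^*$ is the least number of rounds in which a BIC algorithm samples every atom almost surely. An instance is *quickly explorable* if $T^*\le d^7$.

Regret at $\theta$ is
$$T\max_A\mu_\theta(A)-\sum_t\mathbb E[\mu_\theta(A^{(t)})\mid\theta].$$
*Bayesian* regret is its prior expectation, and *worst-case* regret is its supremum over $\theta$. Regret is *low* on a class of instances if it is always at most $d^CT^{1-c}$, for some constants $C,c>0$.

**Computation.** An algorithm is *efficient* if its running time is polynomial in the input size and the number of rounds. It may toss coins with rational biases.

**From initial exploration to regret.** Small sample complexity implies small regret. The proof (Appendix A.3) adapts a convexity argument of Sellke (2023).

**Lemma 2.1.** *Suppose a BIC algorithm samples every atom almost surely in $T_0$ rounds. Then some BIC algorithm has worst-case regret*
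$$O\big(d\sqrt{T\log(2dT)}\big)+O_M\big(T_0\,d^6\log(2dT)\big).$$
*It is efficient if the given algorithm and linear optimization over $\mathcal A$ are.*

## 3 BIC exploration is computationally hard

A *path instance* is a directed acyclic graph with a source and a sink, possibly with parallel edges. Atoms are edges, arms are source-to-sink paths, and **every prior is uniform on $[0,1]$**.

**Theorem 3.1.** *For path instances with costs, it is NP-hard to distinguish the following cases.*

- *The instance is quickly explorable. Hence some BIC algorithm has worst-case regret $\tilde O(d\sqrt T+\mathrm{poly}(d))$.*
- *Every BIC algorithm has Bayesian regret at least $T$, for every $T$.*

*Moreover, unless NP = RP, no algorithm has all three of these properties:*

1. *it is efficient;*
2. *it is BIC on every path instance with costs;*
3. *it has low Bayesian regret on the quickly explorable ones.*

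**Remark 3.2.** Any two of the properties can be met. Always recommending a prior-best path gives 1 and 2. The algorithm of Kveton et al. (2015) gives 1 and 3. For 2 and 3, use Lemma 2.1 on quickly explorable instances and a prior-best path elsewhere. The theorem also holds if the right side of (1) is relaxed to any constant above $-1/2$.

The second case arises because some edges can never be recommended. With rewards this cannot happen, and uniform priors satisfy the assumptions of Hu et al. (2022, Theorem 4.6). Exploration remains hard, even if the algorithm is promised a quickly explorable instance.

**Theorem 3.3.** *Consider path instances with rewards.*

*(a) For every $\epsilon>0$, it is NP-hard to distinguish $T^*\le d^7$ from $T^*\ge\exp(d^{1-\epsilon})$.*

*(b) Let an efficient algorithm be BIC on the quickly explorable instances. Unless NP = RP, on this class it can neither have low worst-case regret, nor sample all atoms with probability $1/2$ in $\mathrm{poly}(d)$ rounds.*

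*(c) If 3-SAT with $n$ clauses has no randomized $2^{o(n)}$-time algorithm, then $\mathrm{poly}(d)$ in (b) can be replaced by $\exp(o(d^{1/8}))$.*

*Proof sketch for Theorems 3.1 and 3.3 (full proofs in Appendix B).* A path picks a literal from each clause of a formula, crosses a *bridge*, and then picks a literal from each clause again. Every incompatible pair of picks is joined by a *detour* that bypasses the bridges. An agent whose recommended path visits both ends of a detour prefers the detour.

If the path encodes a satisfying assignment, then every detour requires an additional link off the path. The algorithm can disclose its data so that the agent thinks poorly of all such links. This gives an exponentially small chance of exploring the bridges, which we amplify to one in polynomially many rounds. ∎

### 3.1 An unconditional separation

Suppose the algorithm sees $\mathcal A$ only through an oracle that returns a maximum-weight arm for any real weight vector. Without incentives, $d$ calls and $d$ rounds suffice to sample every atom.

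**Theorem 3.4.** *For infinitely many $d$ there is a collection of quickly explorable instances on $d$ atoms, with uniform priors, that has the following property. If an algorithm is BIC on all of them, and on each samples all atoms with probability at least $1/2$ using at most $\tau$ rounds and $\tau$ oracle calls, then $\tau\ge\exp(\Omega(d))$.*

## 4 BIC algorithms for matroids

### 4.1 Linearly many rounds

Let $\mathcal A$ be the family of bases of a matroid. A *cut* for atom $\ell$ is a set $C_\ell\ni\ell$ whose complement does not span $\ell$. Let $\kappa$ be the least integer such that every atom has a cut of size at most $\kappa$. For $m$-subsets, $\kappa=d-m+1$. For spanning trees, $\kappa$ is at most the maximum degree.

**Theorem 4.1.** *Let $J$ be the number of distinct prior means. A BIC algorithm samples every atom almost surely in*
$$O_M(\min\{d,\;J\kappa\})$$
*rounds. It is efficient given an independence oracle and, for the bound $J\kappa$, the cuts.*

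*Proof sketch (full proof in Appendix C.1).* Good news about an independent set of atoms puts all of them into the agent's favorite basis. So the probability of having explored such a set can be multiplied by a constant in $O(1)$ rounds. To start the process for an atom, it suffices to give bad news about the rest of its cut. Different independent sets are handled simultaneously, on disjoint events. ∎

By Lemma 2.1, the three properties in Theorem 3.1 are compatible on matroids.

**Corollary 4.2.** *On every matroid, an efficient BIC algorithm has worst-case regret $\tilde O_M(d\sqrt T+d^7)$.*

The linear bound is optimal, even when two arms cover all the atoms.

**Theorem 4.3.** *Let $\mathcal A$ consist of all $m$-subsets, with $m\le d/2$. Give one atom the prior $\mathrm{Beta}(1,9)$ and the others uniform priors. Then $T^*=\Omega(d)$.*

### 4.2 Beyond matroids

Consider three operations on arm families. Each takes matroids to matroids.

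- *Restriction.* Choose distinct arms $A,B$. Keep the arms $C$ with $A\cap B\subseteq C\subseteq A\cup B$, and erase the atoms outside $A\triangle B$.
- *Parallel extension.* Replace an atom by $n$ copies. An arm that contained it takes any one copy, and other arms take none.
- *Series extension.* Replace an atom by $n$ copies. An arm that contained it takes all copies, and other arms take any $n-1$.

**Theorem 4.4.** *Let a class of arm families be closed under these operations. Either all its members are matroids, so that $T^*=O_M(d)$ throughout, or it contains arbitrarily large families with $T^*\ge\exp(\Omega(d))$, using only two fixed Beta priors.*

## References

- S. Chanas and P. Zieliński. The computational complexity of the criticality problems in a network with interval activity times. *European J. of Operational Research*, 2002.
- W. Chen, Y. Wang and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. *ICML*, 2013.
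- K. Fujii and S. Sakaue. Algorithmic Bayesian persuasion with combinatorial actions. *AAAI*, 2022.
- H. Gabow, S. Maheshwari and L. Osterweil. On two problems in the generation of program test paths. *IEEE Trans. on Software Engineering*, 1976.
- X. Hu, D. D. Ngo, A. Slivkins and Z. S. Wu. Incentivizing combinatorial bandit exploration. arXiv:2206.00494, 2022.
- A. Kalvit, A. Slivkins and Y. Gur. Incentivized exploration via filtered posterior sampling. arXiv:2402.13338, 2024.
- I. Kremer, Y. Mansour and M. Perry. Implementing the "wisdom of the crowd". *J. of Political Economy*, 2014.
- B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.
- Y. Mansour, A. Slivkins and V. Syrgkanis. Bayesian incentive-compatible bandit exploration. *Operations Research*, 2020.
- Y. Mansour, A. Slivkins, V. Syrgkanis and Z. S. Wu. Bayesian exploration: Incentivizing exploration in Bayesian games. *Operations Research*, 2022.
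- J. Oxley. *Matroid Theory*, 2nd edition. Oxford University Press, 2011.
- C. Papadimitriou, M. Schapira and Y. Singer. On the hardness of being truthful. *FOCS*, 2008.
- B. Schiffer and M. Sellke. Geometry meets incentives: Sample-efficient incentivized exploration with linear contexts. arXiv:2506.01685, 2025.
- M. Sellke. Incentivizing exploration with linear contexts and combinatorial actions. *ICML*, 2023.
- M. Sellke and A. Slivkins. The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity. *ACM EC*, 2021.
- M. Simchowitz and A. Slivkins. Exploration and incentives in reinforcement learning. arXiv:2103.00360, 2021.

## A General tools for BIC algorithms

### A.1 Decoys and deviations

Draw all samples in advance, on one tape per atom. The algorithm's coins are independent of $\theta$ and the tapes. For a parameter $N$, let $X_\ell$ be the first $N$ entries of tape $\ell$. Call $\ell$ *known* once it has been sampled $N$ times.

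A *decoy signal* is built as follows. The coins determine sets $Z\subseteq Z'$, where all atoms of $Z$ are known. They also determine a variable $\Pi$ from which $Z'$ can be read. Fix a statistic $\varphi$. From the coins, generate a vector $\tilde Y$ of *decoys* that is independent of $(\Pi,Z)$ and has the law of $(\varphi(X_\ell))_\ell$. Set $Y_\ell=\varphi(X_\ell)$ on $Z$ and $Y_\ell=\tilde Y_\ell$ on $Z'\setminus Z$. The signal is $\sigma=(\Pi,(Y_\ell)_{\ell\in Z'})$.

**Lemma A.1.** *Let $\rho_\ell=\Pr[\ell\in Z\mid\Pi]$ and $\nu_\ell(y)=\mathbb E[\theta_\ell\mid\varphi(X_\ell)=y]$. Given $\sigma$, atoms outside $Z'$ keep their prior means, and*
$$\mathbb E[\theta_\ell\mid\sigma]=\rho_\ell\,\nu_\ell(Y_\ell)+(1-\rho_\ell)\,\theta_\ell^0\qquad\text{for }\ell\in Z'.$$

*Proof.* Given $(\Pi,Z)$, the law of $Y$ is a product law that does not depend on $Z$. So $\Pr[\ell\in Z\mid\sigma]=\rho_\ell$. Given $(\sigma,Z)$, independence across atoms makes the mean of $\theta_\ell$ equal to $\nu_\ell(Y_\ell)$ on $Z$ and to $\theta^0_\ell$ elsewhere. ∎

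Condition (1) concerns one round at a time, so decoys may be correlated across rounds. We use the following *rotation*. Suppose an event has probability at least $1/k$ under a finite distribution. Lay out the distribution on a circle of length one, with the event as an arc. The vertices of a uniformly rotated regular $k$-gon give $k$ draws. Each has the right law, and at least one lies in the event.

**Lemma A.2.** *Let $\mathcal B\subseteq\mathcal A$, and assign to each $B\in\mathcal B$ a distribution over arms. Suppose that for $\theta$ in an event $G$, switching from any $B\in\mathcal B$ to its distribution gains at least $\Delta>0$ in expected value. Then in every round of a BIC algorithm,*
$$\Pr[A^{(t)}\in\mathcal B]\le(1+d/\Delta)\Pr[G^c].$$

*Proof.* The expected gain from switching whenever $A^{(t)}\in\mathcal B$ is at least $\Delta(\Pr[A^{(t)}\in\mathcal B]-\Pr[G^c])-d\Pr[G^c]$. By (1), it is at most zero. ∎

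### A.2 A criterion for quick exploration

Say that $x$ *forces* a set $F$ of atoms *with margin $\gamma$* if some arm has $\mu_x$-value at least $\gamma$ above that of every arm disjoint from $F$. Changing $x$ by $\epsilon$ in $\ell_1$-norm reduces the margin by at most $\epsilon$. Write $y^S$ for the vector that equals $y$ on $S$ and $1/2$ elsewhere.

**Lemma A.3.** *Consider uniform priors, with rewards or costs, and a constant $\gamma\in(0,1/2]$. Assume:*

- **(E1)** *For every union of arms $S\ne[d]$, there is $y\in\{0,1\}^S$ such that $y^S$ forces $[d]\setminus S$ with margin $\gamma$.*
- **(E2)** *For every atom $\ell$, there is a set $S_\ell$ such that, with probability at least $\gamma$, the vector $\theta^{S_\ell}$ forces $\{\ell\}$ with margin $\gamma$.*

*Then $T^*=O_\gamma(d^6\log d)$. With rewards, (E1) always holds, by taking $y=0$.*

*Proof.* Let $\eta=\gamma/(4d)$, $N=\lceil4d^2/\gamma^4\rceil$ and $\xi=\eta(N+1)^{-d}$. Let $U$ be a uniform coin in $[0,1)$.

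*Stage 1.* After $j$ steps we have a deterministic union of arms $S$ that is known whenever $U<\xi^j$. Initially $S=\emptyset$. If $S\neq[d]$, take $y$ from (E1) and define
$$E'=\{U<\xi^j,\ X_\ell=(y_\ell,\dots,y_\ell)\ \forall\ell\in S\},\qquad E=E'\cup\{U<\xi^{j+1}\}.$$
Exploit the indicator of $E$ for $N$ rounds.

Under a uniform prior, a constant string of length $N$ has probability $1/(N+1)$. So $\Pr[E']\ge\xi^{j+1}/\eta$, and $\Pr[E'\mid E]\ge1-\eta$. Given $E$, each $\ell\in S$ therefore has mean within $\eta+1/(N+2)\le2\eta$ of $y_\ell$. The other atoms are independent of $E$.

Thus $\|\mathbb E[\theta\mid E]-y^S\|_1\le\gamma/2$, and the arm recommended on $E$ is not contained in $S$. Add it to $S$. After at most $d$ steps, all atoms are known whenever $U<\xi^d$.

*Stage 2.* Let $\hat\theta=\mathbb E[\theta\mid X]$. The posterior mean has no larger squared error than the empirical mean, so
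$$\mathbb E\|\hat\theta-\theta\|_1\le d/(2\sqrt N)\le\gamma^2/4.$$
Call an outcome of $X$ *good for $\ell$* if $\hat\theta^{S_\ell}$ forces $\{\ell\}$ with margin $\gamma/2$. By (E2) and Markov's inequality, this has probability at least $\gamma/2$.

Suppose all atoms are known whenever $U<p$, and let $p'=\min\{1,p/(1-\eta)\}$. For each $\ell$, run $\lceil2/\gamma\rceil$ blocks of $N$ rounds. In each block, exploit a decoy signal in which:

- $\varphi$ is the identity and $\Pi=\mathbf 1\{U<p'\}$;
- $Z'=S_\ell$ if $U<p'$, and $Z'=\emptyset$ otherwise;
- $Z=S_\ell$ if $U<p$, and $Z=\emptyset$ otherwise.

By rotation, make the decoys good for $\ell$ in at least one block.

If $p\le U<p'$, then in this block Lemma A.1 puts the posterior mean within $\eta d=\gamma/4$ of a vector that forces $\{\ell\}$ with margin $\gamma/2$. So $\ell$ is sampled $N$ times, and we may replace $p$ by $p'$.

Each such step takes $O(d^3)$ rounds. After $O(\eta^{-1}d\log(1/\xi))=O(d^3\log d)$ steps we reach $p=1$. ∎

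### A.3 Proof of Lemma 2.1

Run the given algorithm $n_0$ times, each time on fresh samples and coins. These rounds are BIC.

Afterwards, in each round, maximize $\mu_x$ for an optimistic vector $x$. If atom $\ell$ has $k$ samples, $x_\ell$ is its empirical mean shifted in the favorable direction by $b(k)$. Here $b(k)$ is $\sqrt{\ln(2dT)/k}$, rounded up to a power of two.

*Regret.* For any $\theta$, with probability at least $1-1/(2dT)$, all empirical means are within $b(k)$ of the truth. The regret of a round is then at most twice the sum of the shifts on the chosen arm. Summing over rounds gives at most $2d\sum_{k\le T}b(k)=O(d\sqrt{T\log(2dT)})$. The initial runs add at most $dn_0T_0$.

*Incentives.* Let $\epsilon=1/(16Md)$ and $\delta=\epsilon\,d^{-Md-1}$. By Hoeffding's inequality and a union bound over atoms and sample counts, some $n_0=O_M(d^5\log(2dT))$ ensures that $\Pr[\|x-\theta\|_1>\epsilon]\le\delta$ in every later round.

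Fix an arm $A$, and let $f(\theta)=\min_{B\ne A}(\mu_\theta(A)-\mu_\theta(B))$. This function is concave and 1-Lipschitz in $\ell_1$. Let $a$ be the indicator vector of $A$ for rewards, and of its complement for costs. No arm contains another, so $f(a)\ge1$.

The map $\theta\mapsto(1-\lambda)\theta+\lambda a$ multiplies the prior mass of any set by at least $(1-\lambda)^{Md}$. Indeed, in each coordinate the Jacobian is $1-\lambda$, and the Beta density is multiplied by at least $(1-\lambda)^{M-1}$. We use this fact twice.

- With $\lambda=1-1/d$, the cube is mapped into $\{f\ge0\}$. Hence $v:=\Pr[f\ge-\epsilon]\ge d^{-Md}$.
- With $\lambda=8\epsilon$, the set $\{f\ge-\epsilon\}$ is mapped into $\{f\ge7\epsilon\}$. Hence $\Pr[f\ge7\epsilon]\ge v/2$.

When $\|x-\theta\|_1\le\epsilon$, arm $A$ is recommended if $f\ge7\epsilon$, and only if $f\ge-\epsilon$. So for every $B\neq A$,
$$\mathbb E\big[(\mu_\theta(A)-\mu_\theta(B))\mathbf 1\{A^{(t)}=A\}\big]\ge7\epsilon(v/2-\delta)-\epsilon v-d\delta\ge2\epsilon v-2d\delta\ge0.\qquad∎$$

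## B Hardness (proofs for Section 3)

### B.1 The skeleton

Take a 3-CNF formula with $n$ clauses, each having three slots for literals. We may assume that $n$ is large and that the last clause consists of three variables that occur nowhere else.

The skeleton has layers $L_0,\dots,L_{2n+1}$. The first is the source and the last is the sink. For $i\in[n]$, layers $L_i$ and $L_{2n+1-i}$ each have one node per slot of clause $i$. Nodes of $L_1,\dots,L_n$ are *left* nodes, and those of $L_{n+1},\dots,L_{2n}$ are *right* nodes. A left node and a right node *clash* if they are different slots of the same clause, or if they carry opposite literals.

There are three kinds of links, all directed toward the sink.

- A *connector* joins every pair of nodes in consecutive layers, except between $L_n$ and $L_{n+1}$.
- A *bridge* joins each node of $L_n$ to the same slot in $L_{n+1}$.
- A *detour* joins each clashing pair. Its *span* is the difference of the two layer indices, and lies in $[1,2n-1]$.

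A *route* is a source-to-sink path of links. It contains either one bridge or one detour, and not both. A bridge route is *clean* if no two of its nodes clash. We use two facts.

**(F1)** Every connector lies on a bridge route and on a detour route. This is because each node of $L_n\cup L_{n+1}$ is an endpoint of a bridge and of a detour of span one.

**(F2)** A clean route selects the same slots on both sides, with no opposite literals, so it yields a satisfying assignment. Conversely, if the formula is satisfiable, every bridge lies on a clean route. To see this, make all three literals of the last clause true, and select a true literal from each other clause.

We obtain path instances by replacing links with edge-disjoint gadgets. An algorithm can be simulated on these instances with rational coins: after $j$ ones in $k$ samples of an edge, the next sample is one with probability $(j+1)/(k+2)$.

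### B.2 Costs: proof of Theorem 3.1

Let $D=n^3$. A connector is a single edge, and a detour is a path of $D$ edges. A bridge consists of $2D+1$ stages in series, each with four parallel edges. Thus $d=O(n^5)$.

The minimum of four uniform variables has mean $1/5$. Let $G$ be the event that every bridge can be crossed at cost at most $0.42D$, and every detour costs at least $0.48D$. Hoeffding's inequality gives $\Pr[G]=1-o(1)$. On $G$, each round without a bridge incurs regret at least $0.06D-2n\ge2$.

**Unsatisfiable formulas.** We claim that a BIC algorithm never recommends a bridge. Otherwise, let $t$ be the first round in which some path $P$ through a bridge has positive probability. Almost surely no bridge edge was sampled earlier, so $A^{(t)}$ is independent of the means of the bridge edges. Given $A^{(t)}=P$, the bridge part of $P$ therefore has expected cost $D+1/2$.

By (F2), $P$ visits two clashing nodes. Replacing the segment between them by their detour, which costs at most $D$, gains at least $1/2$. This contradicts (1). Hence Bayesian regret is at least $2T\Pr[G]\ge T$.

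**Satisfiable formulas.** We apply Lemma A.3 with $\gamma=1/40$.

*Condition (E1).* Given $S$, we choose a path $Q\not\subseteq S$ and let $y$ be $0$ on $S\cap Q$ and $1$ on $S\setminus Q$. Under $y^S$, path $Q$ costs $|Q\setminus S|/2$, and any path $Q'\subseteq S$ costs $|Q'\setminus Q|$. In each of the following cases the difference is at least $1/2$.

1. *Some connector or detour edge is outside $S$.* Let $Q$ follow a detour route through that edge. If $Q'$ uses the same detour, then $|Q'|=|Q|$, so $|Q'\setminus Q|=|Q\setminus Q'|\ge|Q\setminus S|\ge1$. Otherwise $Q'$ costs at least $D$, whereas $Q$ costs at most $D/2+n$.

2. *Some bridge meets $S$ and has an edge $e\notin S$.* Since $S$ is a union of paths, it contains a path through this bridge. Change one edge of that path to $e$, obtaining $Q$. Then $Q$ costs $1/2$ and $Q'$ costs at least $1$.

3. *Neither case holds.* Then $S$ contains all connectors and detours, and is disjoint from some bridge. Let $Q$ follow a clean route through this bridge, at cost $D+1/2$. If $Q'$ uses another bridge, it costs at least $2D+1$. If it uses a detour, then one endpoint of the detour is off $Q$, because $Q$ is clean. The connector of $Q'$ at that endpoint is not in $Q$, so $Q'$ costs at least $D+1$.

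*Condition (E2).* If $e$ is in a detour, let $S_e$ be this detour. Its cost has standard deviation of order $n^{3/2}$. By the central limit theorem, the cost is at most $D/2-n-1$ with probability $1/2-o(1)$. In that case, under $\theta^{S_e}$, a path through $e$ costs at most $D/2-1$, and every path avoiding $e$ costs at least $D/2$.

Otherwise, choose a bridge route through $e$, and let $S_e$ consist of $e$ and the bridge of this route. On $G$, under $\theta^{S_e}$, the best path along the route costs at most $0.42D+2n$. Paths avoiding the bridge cost at least $D/2$. So it remains to compare paths through the bridge, all of which have $2n$ connectors.

- If $e$ is a connector, then $\theta_e\le1/4$ gives margin $1/4$.
- If $e$ is in the bridge, the same margin follows when $\theta_e\le1/4$ and the three parallel edges have means at least $1/2$.

Together with $G$, either event has probability at least $1/32-o(1)\ge\gamma$.

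Hence $T^*=O(d^6\log d)\le d^7$. This proves the first assertion of the theorem.

**The three properties.** Suppose an algorithm has all three. Choose $T=\mathrm{poly}(d)$ so that its regret bound is at most $T/4$, and simulate it. If the formula is satisfiable, then with probability at most $1/4$ the event $G$ holds and no bridge is recommended. So a bridge is recommended with probability at least $1/2$. If the formula is unsatisfiable, this never happens. Thus 3-SAT is in RP. ∎

### B.3 Rewards: proof of Theorem 3.3

Fix an integer $r\ge4$, and let $w=n^r$ and $g=8nw$. Replace each connector and bridge by a *road*, which consists of $12nw$ stages in series with two parallel edges each. The maximum of two uniform variables has mean $2/3$. So the best traversal of a road has expected value $g$, while any fixed traversal has expected value $g-2nw$.

Replace a detour of span $j$ by a path of $2(jg+(2n-j)w)$ edges. Its expected value is $jg$ plus a *bonus* of $(2n-j)w$. The bonus lies in $[w,(2n-1)w]$ and decreases with the span. We have $d=O(n^4w)$.

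Let $G$ be the event that the best value of every road is within $w/(16n)$ of $g$, and the value of every detour is within $w/16$ of its mean. On $G$, the errors of up to $2n+1$ roads and one detour add up to at most $w/4$. A detour has at most $36n^2w$ edges, so Hoeffding's inequality gives
$$\Pr[G^c]\le O(n^2)\exp\big(-w/(1536n^3)\big).$$

**Unclean routes are rarely recommended.** Let $P$ be a path through a bridge that visits a clashing pair. On $G$, switching to the detour of that pair gains at least $w-w/4\ge1$. By Lemma A.2, in each round a BIC algorithm recommends some such path with probability at most
$$\delta:=(1+d)\Pr[G^c]\le\exp(-\Omega(n^{r-3})).\tag{2}$$

**Satisfiable formulas give quickly explorable instances.** It suffices to check (E2). By (F1) and (F2), each edge $e$ lies on a route $Q$ that is either clean or a detour route. Let $S_e$ consist of all edges in the roads of $Q$.

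Give bridge routes bonus zero. On $G$, under $\theta^{S_e}$, the best path along any route $Q'$ has value within $w/4$ of
$$v(Q')=(2n+1)g+\mathrm{bonus}(Q')-2nw\cdot\#\{\text{roads of }Q'\text{ not on }Q\}.$$

We claim that $v(Q')\le v(Q)-w$ for all $Q'\ne Q$. This is clear if $Q'$ has a road off $Q$, since bonuses are at most $(2n-1)w$.

Suppose instead that all roads of $Q'$ are on $Q$. Then $Q'$ is not a bridge route, as it would equal $Q$. So $Q'$ has a detour, and both its endpoints lie on $Q$. It follows that $Q$ is not clean, and hence is a detour route. The detour of $Q'$ starts no later and ends no earlier than that of $Q$, and the two differ. Its span is therefore larger, and its bonus is smaller by at least $w$. This proves the claim.

On $G$, the best path along $Q$ thus beats all paths along other routes by at least $w/2$. If $e$ is in the detour of $Q$, this forces $\{e\}$. If $e$ is in a road, then with probability $1/8$ its mean exceeds that of its parallel edge by at least $1/2$. Together with $G$, this forces $\{e\}$ with margin $1/2$. So (E2) holds with $\gamma=1/10$, and $T^*\le d^7$.

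**Part (a).** If the formula is unsatisfiable, no route is clean, and (2) gives $T^*\ge\exp(\Omega(n^{r-3}))$. Since $d=O(n^{r+4})$, it suffices to choose $r$ with $(r-3)/(r+4)>1-\epsilon$.

**Parts (b) and (c).** Take $r=4$, so that $d=O(n^8)$ and $\delta\le e^{-\Omega(n)}$. Let the formula be satisfiable.

Suppose the algorithm recommends a bridge with probability at least $1/2$ within $T=e^{o(n)}$ rounds. By (2), it recommends a clean route with probability at least $1/2-T\delta\ge1/4$. Simulating it finds a satisfying assignment with constant probability in time $\mathrm{poly}(n,T)$. This proves the claims about sampling all atoms.

Now suppose it has low worst-case regret, and choose $T=\mathrm{poly}(d)$ so that the regret is at most $T/4$. Obtain $\theta'$ from $\theta$ by setting the mean of every bridge edge to $1$. Under $\theta'$ a bridge is worth $g+4nw$, whereas detour bonuses are below $2nw$. So for $\theta\in G$, each round without a bridge incurs regret at least $1$ under $\theta'$.

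The probability of never recommending a bridge is the same under $\theta$ and $\theta'$. It is therefore at most $1/4$ for every $\theta\in G$. Hence a bridge is recommended with probability at least $1/2$ under the prior, and the same simulation applies. ∎

### B.4 Oracle access: proof of Theorem 3.4

Let $n$ be a large multiple of 32. The atoms are the triples $(i,b,j)\in[n]\times\{0,1\}\times[10]$, a special atom $\ell^*$, and a block $B$ of $n/32$ further atoms. Thus $d=\Theta(n)$.

A *selection* contains one triple for each position $i$. Its *pattern* is its vector of bits $b$. For $z\in\{0,1\}^n$, call a pattern *far* if its Hamming distance from $z$ is at least $n/4$, and *near* otherwise. The family $\mathcal A_z$ has two kinds of arms:

- any selection together with $\ell^*$;
- any selection with a far pattern together with $B$.

**Each $\mathcal A_z$ is quickly explorable.** Let $y$ be $z$ or its complement, and let $S=\{(i,y_i,j):i\in[n],j\in[10]\}$. Since $(3/4)^{10}<1/16$, with probability $1-o(1)$ all but at most $n/8$ positions have an atom in $S$ with mean at least $3/4$. Assume this holds, and let $W$ be the value of the best selection under $\theta^S$.

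If $y=z$, a selection with a far pattern loses at least $1/4$ in each of at least $n/8$ positions. So arms containing $B$ have value at most $W-n/32+n/64$, while the best arm has value $W+1/2$. This forces $\{\ell^*\}$.

If $y$ is the complement of $z$, the best selection has a far pattern. The best arm then has value $W+n/64$, and arms without $B$ have value at most $W+1/2$. This forces each atom of $B$.

In both cases, an atom $(i,y_i,j)$ is also forced, with margin $1/4$, if its mean is at least $3/4$ and the other nine atoms $(i,y_i,\cdot)$ have means at most $1/2$. This has probability $2^{-11}$. So (E2) holds with $\gamma=2^{-12}$.

**Lower bound.** An agent who is recommended $\ell^*$ with a far pattern can exchange $\ell^*$ for $B$. This gains at least $1$ whenever $\sum_{\ell\in B}\theta_\ell\ge2$, which fails with probability $e^{-\Omega(n)}$. By Lemma A.2, the algorithm must therefore recommend a near pattern with probability at least $1/2-\tau e^{-\Omega(n)}$.

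Let the oracle break ties by a fixed order on subsets. Consider a reference run, with the same coins and tapes, on the larger family in which every selection may be combined with $B$. Stop it if it exceeds $\tau$ rounds or $\tau$ calls. It agrees with the run on $\mathcal A_z$ until an oracle answer has a near pattern.

The reference run does not depend on $z$, and its answers and recommendations contain at most $2\tau$ patterns. For uniformly random $z$, each is near with probability at most $e^{-n/8}$. Hence $1/2-\tau e^{-\Omega(n)}\le2\tau e^{-n/8}$. ∎

## C Matroids (proofs for Section 4)

### C.1 Proof of Theorem 4.1

Set
$$c=1/(M+1),\qquad\eta=c/4,\qquad N=M/\eta,\qquad c_0=c^N\le\eta.$$
All prior means lie in $[c,1-c]$. Each of the events "$X_\ell$ is all zeros" and "$X_\ell$ is all ones" has probability at least $c_0$. The corresponding posterior means are at most $\eta$ and at least $1-\eta$. We always exploit signals with the greedy algorithm.

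**Lemma C.1 (growth).** *Let $Z\subseteq Z'$ and $\Pi$ be as in a decoy signal. Suppose $Z'$ is always an independent set, and $\rho_\ell\ge1-\eta$ for all $\ell\in Z'$. Then $O_M(1)$ BIC rounds make all of $Z'$ known.*

*Proof.* Run $1/c_0$ blocks of $N$ rounds. In each, exploit the decoy signal in which $\varphi$ indicates all ones. Apply rotation independently to each atom, so that its decoy equals $1$ in some block.

By Lemma A.1, atoms with $Y_\ell=1$ have posterior mean at least $(1-\eta)^2>1-c$. Every other atom has posterior mean at most its prior mean, hence at most $1-c$. The atoms with $Y_\ell=1$ form an independent set, so the greedy algorithm takes them all. Each atom of $Z'\setminus Z$ is thus sampled throughout some block. ∎

Let $k$ be a power of two and $U$ a uniform coin in $[0,1)$. For $0\le i<k$, let $U_i$ be the fractional part of $U-i/k$.

**Lemma C.2 (spreading).** *Let $I_0,\dots,I_{k-1}$ be fixed independent sets, with $I_i$ known whenever $U_i<p$. Then $O_M(k+\log(1/p))$ BIC rounds make all of them known.*

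*Proof.* Let $p'=\min\{1,p/(1-\eta)\}$. Let $h\in\{1,2,4,\dots,k\}$ be least with $h\ge kp'$. Within a residue class of indices modulo $h$, the points $U_i$ are spaced $h/k$ apart on the circle. So at most one index $i$ in the class has $U_i<p'$.

Apply Lemma C.1 once per residue class. Let $\Pi$ be this index and $Z'=I_i$. Let $Z=I_i$ if $U_i<p$, and $Z=\emptyset$ otherwise. If there is no such index, both sets are empty. Then $\rho_\ell=p/p'\ge1-\eta$.

This replaces $p$ by $p'$ in $O_M(h)=O_M(1+kp')$ rounds. Repeat until $p=1$, and sum the geometric series. ∎

**The bound $O_M(d)$.** Take a power of two $k\in[d,2d)$, and let the sets $I_i$ be the singletons, padded with empty sets. Put $q=\eta c_0^d$. The event $E_0=\{\min_iU_i<q/k\}$ has probability $q$.

Start with $S=\emptyset$. While $S\ne[d]$, exploit for $N$ rounds the indicator of
$$E=E_0\cup\{X_\ell\text{ is all zeros for every }\ell\in S\},$$
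and add to $S$ the basis that is recommended on $E$. The successive sets $S$ are deterministic. The events $E$ shrink as $S$ grows, and $S$ is known on the preceding event. So the algorithm can evaluate the indicator.

Given $E$, the atoms of $S$ have means at most $\eta+q/c_0^d=2\eta<c$, and the others keep their prior means. The greedy algorithm therefore starts with an atom outside $S$. After at most $dN$ rounds, all atoms are known on $E_0$. Lemma C.2 with $p=q/k$ finishes in $O_M(d)$ more rounds.

**The bound $O_M(J\kappa)$.** Group the atoms by prior mean, and process the groups in decreasing order, with fresh coins for each. Let $H$ be the union of the earlier groups, which is already known. We make the current group known in $O_M(\kappa)$ rounds.

*Step 1: coloring.* Order the group. Give each atom $\ell$ a color not used on an earlier atom of $C_\ell$. This needs at most $\kappa$ colors. Each color class is independent, since no member is spanned by the earlier members.

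Pad the classes with empty sets to obtain $I_0,\dots,I_{k-1}$, where $k<2\kappa$ is a power of two. Exactly one index $i$ has $U_i<1/k$. By Lemma C.2, it suffices to make this class $I_i$ known.

Draw independent uniform coins $V_f$ for $f\in H\cup\{0\}$, and define
$$Z(p)=\{\ell\in I_i:\ V_f<p\text{ for all }f\in(C_\ell\cap H)\cup\{0\}\}.$$

*Step 2: making $Z(c_0)$ known.* For $N$ rounds, exploit the following decoy signal. Let $\Pi=i$ and $Z'=H$. Let $Z=H$ if $V_0\ge\eta$, and $Z=\emptyset$ otherwise. Let $\varphi$ indicate all zeros, with decoys
$$\tilde Y_f=\mathbf 1\{V_f<\Pr[X_f\text{ is all zeros}]\}.$$
Break ties by putting the atoms of $I_i$ first, in the order of Step 1.

Suppose $\ell\in Z(c_0)$. Then decoys are used, and $Y_f=1$ for all $f\in C_\ell\cap H$. By Lemma A.1, these atoms have posterior means at most $2\eta<c$. All other atoms of $C_\ell\setminus\{\ell\}$ have a lower prior mean than $\ell$ or lose the tie to it.

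So $\ell$ is the first atom of $C_\ell$ that the greedy algorithm examines. The complement of $C_\ell$ does not span $\ell$, and hence $\ell$ is accepted.

*Step 3: growth.* Suppose $Z(p)$ is known, and let $p'=\min\{1,p/(1-\eta/\kappa)\}$. Let $\Pi$ consist of $i$ and all the indicators $\mathbf 1\{V_f<p'\}$. For $\ell\in Z(p')$,
$$\Pr[\ell\in Z(p)\mid\Pi]=(p/p')^{1+|C_\ell\cap H|}\ge(1-\eta/\kappa)^\kappa\ge1-\eta.$$
Lemma C.1 makes $Z(p')$ known. After $O_M(\kappa)$ such steps, $Z(1)=I_i$ is known.

In both algorithms, all probabilities and posterior means are explicit rationals of polynomial length. Uniform coins are only compared with polynomially many rational thresholds. So both algorithms are efficient. ∎

### C.2 Proof of Theorem 4.3

Let atom 1 have prior $\mathrm{Beta}(1,9)$, with mean $0.1$. Let $G$ be the event that $\sum_{\ell\ne1}(1/2-\theta_\ell)_+\le0.15d$. Each summand lies in $[0,1/2]$ and has mean $1/8$, so $\Pr[G^c]\le\delta:=e^{-d/200}$. On $G$, every set of at least $d/2$ atoms other than atom 1 has average mean at least $0.2$.

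Fix a BIC algorithm. Let $p_t$ be the probability that atom 1 is sampled by round $t$, and let $F_t$ be the event that it is first sampled in round $t$. This event depends only on the coins and the other tapes, so it is independent of $\theta_1$.

Consider the deviation that replaces atom 1, whenever it is recommended, by a uniformly random atom outside the recommended arm. By (1),
$$0\le p_{t-1}+0.1\Pr[F_t]-0.2(\Pr[F_t]-\delta).$$
Hence $p_t\le11p_{t-1}+2\delta$, and so $p_t\le11^t\delta$. Reaching $p_t=1$ takes $\Omega(d)$ rounds. ∎

### C.3 Proof of Theorem 4.4

By Theorem 4.1, we may assume that some family in the class is not a matroid. Then it has arms $A,B$ and an atom $\ell\in B\setminus A$ such that $A-a+\ell$ is not an arm for any $a\in A\setminus B$. Choose such a triple with $|A\triangle B|$ least.

If an arm $C$ contains $\ell$ and satisfies $A\cap B\subseteq C\subseteq A\cup B$, then $(A,C,\ell)$ is another such triple. By minimality, $C=B$.

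Suppose $A\setminus B$ is a single atom $a$. Then $|B\setminus A|\ge2$. Moreover, $A$ is the only arm between $A\cap B$ and $A\cup B$ that contains $a$. In this case, interchange $A$ and $B$ and use $a$ as $\ell$.

In either case, restriction gives a family on $r$ atoms with disjoint arms $A,B$, where $|A|\ge2$ and $B$ is the only arm containing $\ell$.

Replace each $a\in A$ by $n$ parallel copies, and each $b\in B-\ell$ by $n$ series copies. Then $n\le d\le rn$. Give $\ell$ and the parallel copies the prior $\mathrm{Beta}(9,1)$. Give the series copies the prior $\mathrm{Beta}(1,10r)$.

Exactly one arm contains $\ell$. An agent who is recommended it can drop $\ell$, drop a uniformly random copy of each $b$, and add a uniformly random copy of each $a$. The result is an arm derived from $A$.

With probability $1-e^{-\Omega(n)}$, the average of $\theta$ over each group of copies is within $1/(10r)$ of its expectation. The deviation then gains at least
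$$2\cdot0.9-1-r\cdot\frac1{10r}-r\cdot\frac1{10r}=0.6.$$
By Lemma A.2, each round samples $\ell$ with probability $e^{-\Omega(n)}$. So $T^*\ge e^{\Omega(d)}$. ∎

## D Tools from prior work

**Hoeffding's inequality.** A sum of $k$ independent variables, each lying in an interval of length $b$, exceeds its mean by at least $u$ with probability at most $\exp(-2u^2/(kb^2))$. The same bound holds for the lower tail.

**Matroids (Oxley, 2011).** A nonempty family is the family of bases of a matroid if and only if, for all members $A,B$ and all $\ell\in B\setminus A$, there is $a\in A\setminus B$ such that $A-a+\ell$ is a member. The greedy algorithm scans the atoms in decreasing order of weight and accepts each atom not spanned by the earlier ones. It returns a maximum-weight basis under any tie-breaking rule.
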